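# A Short Proof of the Equivalence of Two Relaxations for Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline broadcast scheduling, a server sends one of $n$ unit-size pages in each time slot, and each transmission serves every client waiting for that page. Khuller and Kim proved that two linear programming relaxations for minimizing the average waiting time, one based on flows and one on assignments, have the same optimal value. We give a short, self-contained proof. Partial sums of a flow form an assignment, and differences of a greedy assignment form a flow.

**Key words:** scheduling, broadcasting, linear programming, equivalent formulations

## 1 Introduction

A server holds $n$ pages and can transmit one of them per time slot. Clients ask for pages at times known in advance, and each client waits until its page is next transmitted. We want a schedule with the smallest average waiting time.

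Kalyanasundaram, Pruhs and Velauthapillai [5] modelled this problem by a flow with side constraints. Rounding its relaxation, LP1, gave a 3-approximation for a server that sends three pages per slot. Gandhi, Khuller, Kim and Wan [4] instead assigned requests to slots. Rounding their relaxation, LP2, gave a 2-approximation with two pages per slot. Both guarantees are relative to the best schedule with one page per slot.

Khuller and Kim [6] proved that LP1 and LP2 have the same optimal value. In one direction they remove nested pairs of edges from a flow by an exchange procedure, which needs a termination argument. In the other they build a flow by an algorithm that pushes excess forward in time. In both, they then analyze the slot in which each request is completed.

A shorter route follows from the random-shift rounding of Bansal, Charikar, Khanna and Naor [1] (see also [2]). A page is sent whenever its cumulative fractional transmission passes a point of a randomly shifted copy of the integers. One computes the probability of a transmission in each slot and the distribution of each waiting time, reads the schedules as paths, and averages the paths into a flow.

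The proof here needs no exchange procedure, flow algorithm or distribution over schedules. The greedy assignment of requests to slots has a closed form that is visibly monotone in the request time. Its differences are therefore nonnegative, and they are the required flow. One counting lemma verifies both directions.

The ingredients have earlier sources. The greedy assignment, the partial sums of a flow, and the expression of the cost through these sums all appear in [6]. Passing between assignments and flows by sums and differences, under a monotonicity condition, is a device from lot-sizing (see Pochet and Wolsey [7]). In that setting, Denizel, Altekin, Süral and Stadtler [3] prove the equivalence of the transportation and shortest path relaxations by linear transformations. Our contribution is to combine this device with the closed form of the greedy assignment, so that the theorem of [6] becomes a direct verification. No result from these works is assumed.

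## 2 Broadcast Scheduling Problem

The pages are $p=1,\dots,n$. Requests arrive at times $t=0,\dots,T$, and $r^p_t\ge 0$ is the number of requests for page $p$ at time $t$. We set $r^p_t=0$ for $t>T$. If the first transmission of $p$ after time $t$ is in slot $j$, each of these requests waits $j-t$. The cost of a schedule is the total waiting time. Both formulations use the slots $1,\dots,N$, where $N=T+n$.

## 3 Formulation of KPV

The network of [5] has a source with index $-1$, a sink with index $N+1$, and vertices $v_p(0),\dots,v_p(N)$ for each page $p$. Page $p$ has the following edges, each with a variable in $[0,1]$:

- an edge from the source to $v_p(0)$, with variable $f_p(-1,0)$;
- an edge from $v_p(i)$ to $v_p(j)$ for $0\le i<j\le N$, with variable $f_p(i,j)$;
- an edge from $v_p(j)$ to the sink for $T<j\le N$, with variable $f_p(j,N+1)$.

Let $\mathrm{in}_p(t)$ and $\mathrm{out}_p(t)$ be the sums of the variables on the edges entering and leaving $v_p(t)$. The program LP1 is

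$$\min\ \sum_p\ \sum_{0\le i<j\le N} w_p(i,j)\,f_p(i,j),\qquad\text{where } w_p(i,j)=\sum_{t=i}^{j-1}(j-t)\,r^p_t, \tag{1}$$

subject to

$$\sum_p f_p(-1,0)=n, \tag{2}$$

$$\mathrm{in}_p(t)=\mathrm{out}_p(t)\qquad\text{for all } p \text{ and } 0\le t\le N, \tag{3}$$

$$\sum_p \mathrm{in}_p(j)\le 1\qquad\text{for } 1\le j\le N. \tag{4}$$

Since the variables are at most 1, constraint (2) says that $f_p(-1,0)=1$ for every $p$.

## 4 Formulation of GKKW

The formulation of [4] has variables $y^p_j\in[0,1]$ for $1\le j\le N$ and $x^p_{tj}\in[0,1]$ for $0\le t\le T$, $t<j\le N$. Here $y^p_j$ is the amount of page $p$ sent in slot $j$, and $x^p_{tj}$ is the fraction of a request for $p$ at time $t$ that is served in slot $j$. The program LP2 is

$$\min\ \sum_p\sum_{t=0}^{T}\sum_{j=t+1}^{N}(j-t)\,r^p_t\,x^p_{tj} \tag{5}$$

subject to

$$x^p_{tj}\le y^p_j\qquad\text{for all } p,t,j, \tag{6}$$

$$\sum_{j=t+1}^{N}x^p_{tj}=1\qquad\text{for all } p,t, \tag{7}$$

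$$\sum_p y^p_j\le 1\qquad\text{for all } j. \tag{8}$$

As in [6], all pairs $(p,t)$ with $0\le t\le T$ are included. Section 6 shows that omitting the pairs with $r^p_t=0$ does not change the optimal value.

Sending page $p$ in slot $T+p$, for each $p$, gives a feasible solution of either program. The variables are bounded, so both minima are attained.

## 5 Equivalence of the two formulations

All constructions treat each page separately, so we drop the index $p$ where possible. Both directions use the relation

$$x_{tj}=\sum_{i=0}^{t}f(i,j)\qquad(0\le t\le T,\ t<j\le N). \tag{9}$$

**Lemma 1.** *Suppose that $f(-1,0)=1$ and (9) hold for every page. Then $f$ and $x$ have the same cost. Moreover, $f$ satisfies (3) for all $t\le T$ if and only if $x$ satisfies (7).*

*Proof.* For each page, (1) and (5) both expand to the sum of $(j-t)\,r_t\,f(i,j)$ over $0\le i\le t<j\le N$.

Let $S_{-1}=f(-1,0)=1$, and let $S_t=\sum_{j>t}x_{tj}$ for $0\le t\le T$. By (9), $S_t$ is the total of $f$ on the edges $(i,j)$ with $i\le t<j$, since no edge to the sink starts by time $T$. Passing from $t-1$ to $t$ removes the edges entering $v(t)$ and adds those leaving it. Hence
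$$S_t-S_{t-1}=\mathrm{out}(t)-\mathrm{in}(t)\qquad(0\le t\le T).$$
So flow is conserved at $v(0),\dots,v(T)$ exactly when $S_0=\dots=S_T=1$. □

To recover a nonnegative $f$ from (9), we need $x_{tj}$ to be nondecreasing in $t$. Serving each request as early as $y$ allows achieves this. Write $a^+=\max\{a,0\}$ and define

$$g_{tj}=\min\Big\{y_j,\ \Big(1-\sum_{t<k<j}y_k\Big)^{+}\Big\}. \tag{10}$$

**Lemma 2.** *If $(x,y)$ is feasible for LP2, then $(g,y)$ is feasible and costs no more. Also, $g_{tj}$ is nondecreasing in $t$.*

*Proof.* Clearly $0\le g_{tj}\le y_j$. Increasing $t$ removes nonnegative terms from the sum in (10), which gives monotonicity.

For $t\le s\le N$ we have

$$\sum_{j=t+1}^{s}g_{tj}\;=\;\min\Big\{1,\sum_{j=t+1}^{s}y_j\Big\}\;\ge\;\sum_{j=t+1}^{s}x_{tj}. \tag{11}$$

The equality follows by telescoping, since $\min\{b,(1-a)^+\}=\min\{1,a+b\}-\min\{1,a\}$ for $b\ge0$. The inequality follows from (6) and (7).

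At $s=N$ the right side is 1, so $g$ satisfies (7). Under (7), the waiting time of a request is
$$\sum_{j=t+1}^{N}(j-t)\,x_{tj}=\sum_{s=t}^{N}\Big(1-\sum_{j=t+1}^{s}x_{tj}\Big).$$
By (11), this does not increase when $g$ replaces $x$. □

**Theorem 3 (Khuller and Kim [6]).** *LP1 and LP2 have the same optimal value.*

*Proof.* Let $f$ be feasible for LP1. Define $x$ by (9) and put $y_j=\mathrm{in}(j)$. Then $0\le x_{tj}\le y_j$, and (4) gives (8) and $y_j\le1$. By Lemma 1, $x$ satisfies (7) and has the same cost as $f$.

Conversely, let $(x,y)$ be optimal for LP2. By Lemma 2 we may assume that $x_{tj}$ is nondecreasing in $t$. With the convention $x_{-1,j}=0$, put
$$f(i,j)=x_{ij}-x_{i-1,j}\qquad(0\le i\le T,\ i<j\le N).$$
Also put $f(-1,0)=1$ and $f(j,N+1)=x_{Tj}$ for $T<j\le N$, and give all other edges flow 0.

These values lie in $[0,1]$ and satisfy (2) and (9). By Lemma 1, $f$ has the same cost as $x$ and is conserved at all times $t\le T$. For $1\le j\le N$, telescoping gives
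$$\mathrm{in}(j)=x_{\min\{j-1,\,T\},\,j}.$$
This equals $\mathrm{out}(j)$ when $j>T$, which completes (3). It is at most $y_j$, so (8) gives (4). □

Each construction above takes integral solutions to integral solutions. Thus the two integer programs also have equal optima, and the two formulations have the same integrality gap.

## 6 Omitting times without requests

One may also read LP2 as having the variables $x^p_{tj}$ and the constraints (6) and (7) only for pairs with $r^p_t>0$. Call this program LP2′. It is remarked in [6] that the distinction does not matter. We include a proof so that Theorem 3 covers both readings.

**Proposition 4.** *LP2′ and LP2 have the same optimal value.*

*Proof.* A solution of LP2 restricts to a solution of LP2′ with the same cost.

Conversely, let $(x,y)$ be feasible for LP2′, and define $g$ by (10) for all $p$ and $0\le t\le T$. Monotonicity and the equality in (11) hold for every pair $(p,t)$. For pairs with $r^p_t>0$, the proof of Lemma 2 also shows that $g$ satisfies (7) and costs no more than $x$.

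Consider the $n\times n$ matrix with entries $g^p_{Tj}$, where $T<j\le N$. Its row sums are at most 1 by (11), and its column sums are at most 1 by (8). While its total is below $n$, some row and some column have sums below 1. Raise their common entry until one of these sums reaches 1. After at most $2n$ steps we obtain a matrix $z$ whose row and column sums all equal 1.

Replace $y^p_j$ by $z^p_j$ for $j>T$, which preserves (8). For pairs with $r^p_t>0$, use the assignment $g$ already computed. It still satisfies (6), because $g^p_{tj}\le g^p_{Tj}\le z^p_j$ for $j>T$. For every other pair, set $x^p_{tj}=z^p_j$ for $j>T$ and $x^p_{tj}=0$ otherwise. These pairs satisfy (6) and (7) and cost nothing. The result is a solution of LP2 of no greater cost. □
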